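# Classification under a Margin via Locality-Sensitive Filters at the Johnson Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

CapNN is a one-shot federated classifier that hashes points of $\mathbb S^{d-1}$ with random spherical caps and applies naive Bayes to the resulting bits. Its known guarantee covers classes with margin $\eta$ that satisfy a density condition, and it asks for at least order $(4/\eta)^{d-1}$ bits and $(2/\eta)^{d-1}$ examples. We show that $(\sqrt2/\eta)^{d+o(d)}$ of each suffice for every $\eta\le\sqrt2$, with no density condition. This is exponentially fewer bits than any argument can achieve that keeps each cap narrower than the margin. For classes covered by $N$ balls of radius $r<\eta/\sqrt2$, we prove a dimension-free bound of $N^{2/(\eta^2-2r^2)+o(1)}$ and show that this exponent is optimal for CapNN. We also show that the exponent of the first bound is nearly optimal at both ends of the range of margins.

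## 1 Introduction

Suppose that labelled points of the unit sphere are spread among several clients, who want to build a classifier in one round of communication. In the filter framework of Ram and Sinha [2], the clients share a random hash function with $m$ bits and report, for each class, how often each bit is active. The sums of these counts do not depend on how the data were split. The hash length $m$ governs the cost of communication.

Da Cunha, Rivet, Serafim, Xu and Natale [1] introduced *CapNN*, in which each bit tests membership in a random cap and the counts are read by a *cross-entropy filter*. Their main result, Lemma 4.7 of [1], concerns two classes at distance $\eta$ whose distributions give mass at least $\delta$ to every ball of radius $\eta/2$ centred in their support. It states that the error is at most $2\delta$, for a hash length $m$ and a number $n$ of examples per class that satisfy

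$$m\ge(4/\eta)^{d-1}\log(1/\delta),\qquad n\ge(2/\eta)^{d-1}\log(1/\delta).$$

The argument relies on caps too narrow to meet both classes. A cap of diameter $\eta$ has normalised area below $(\eta/2)^{d-1}$, so this approach needs order $(2/\eta)^{d-1}$ bits merely to give a point a nonzero hash. Two questions follow.

1. Does the filter still work when the caps are wider than the margin?
2. What determines the hash length when the dimension is large but the classes are simple?

**Our contributions.** For the first question, theorem 4.7 shows that, for any fixed error probability,

$$m,\ n=(\sqrt2/\eta)^{d-1}\,e^{O(\sqrt{d\log d})}$$

suffice for *every* pair of distributions with margin $\eta\le\sqrt2$. At $\eta=\sqrt2$ this is subexponential, whereas the length in [1] grows at least as $(2\sqrt2)^{d-1}$. Our caps may meet both classes, but a cap containing the test point typically carries far more mass from the correct one. The proof also controls the bias term of the filter, which the argument in [1] leaves untreated.

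For the second question, suppose that each class is covered by $N$ balls of radius $r<\eta/\sqrt2$. The optimal hash length of CapNN with Gaussian rows is then $N^{2/(\eta^2-2r^2)+o(1)}$ in the worst case over dimensions (theorems 4.9 and 4.11).

Finally, we bound the room left in the first result. The base $\sqrt2/\eta$ cannot be lowered below $1/\eta$ (claim 4.3). When $s=1-\eta^2/2$ is small, our bound is about $e^{sd/2}$, and CapNN with normalised rows needs length $\exp(s^{1+o(1)}d)$ (theorem 4.12). Theorems 4.11 and 4.12 concern a small constant error probability and assume a generous upper limit on $n$. The exact base for a fixed $\eta$ remains open.

## 2 Related Work

**Sparse expansive hashes.** FlyHash [3] and the FlyNN classifier [2] are the predecessors of CapNN. Representations of this kind support function approximation [4], as well as minimax classification [5] and density estimation [6] under smoothness assumptions. These analyses bound the diameter of the region on which a bit is active. For example, Lemma 5.6 of [6] brings that diameter below $\eta$ at length about $(4/(\sqrt3\eta))^{d-1}$. Dirksen et al. [7] and Ghosal, Mahankali and Sun [8] show that random ReLU layers make separated sets linearly separable. They establish that a separator exists, whereas a filter must obtain one from counts.

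**Spherical filters.** Random caps are a standard tool for near neighbour search [9, 10]. For sparse Gaussian caps of density $a$, a cap containing one point contains another at inner product $s$ with probability $a^{(1-s)/(1+s)+o(1)}$. A union bound over $N$ points of the wrong class therefore leads to length $N^{4/\eta^2-1}$. Our exponent for this case is $2/\eta^2$.

**Codes.** Our caps lie just inside the spherical Johnson radius, which also underlies Rankin's bound $(\sqrt2/\eta)^{d+o(d)}$ on spherical codes [11]. In Hamming space, linear codes correct random errors up to the Johnson radius [13, 14], and [15] studies how far beyond it one can go. Those results use the separation of *all* pairs of codewords. Here points of one class can be arbitrarily close, so a cap can contain any number of them.

**Borrowed tools.** The identity in lemma 4.5 is the one behind the Hellinger process [16]. Differentiating in the signal strength is familiar from the I-MMSE relation [17]. Our lower bounds use Wyner's soft covering idea [19] and the polynomial designs of Nisan and Wigderson [20].

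## 3 The CapNN classifier

We recall the method of [1]. Throughout, $d\ge3$, $\nu=d-1$, and logarithms are natural.

### 3.1 CapHash

Draw independent rows $V_1,\dots,V_m$, fix a threshold $c\ge0$, and set $h_i(x)=\mathbf 1\{\langle V_i,x\rangle\ge c\}$. In *CapHash* the rows follow $\mathcal N(0,I_d)$. In *CapHash\**, the variant analysed in [1], they are uniform on $\mathbb S^{d-1}$ and $c<1$. We write $V$ for a generic row.

The density $a=\Pr[h_i(x)=1]$ is the same for all unit vectors $x$. For CapHash\* and CapHash, respectively,

$$\frac{(1-c^2)^{\nu/2}}{2d}\le a\le\frac{(1-c^2)^{\nu/2}}2,\qquad\qquad \frac{e^{-c^2/2}}{3(1+c)}\le a\le e^{-c^2/2}.\tag{1}$$

The Gaussian bounds are standard. On the sphere, $\langle V,x\rangle$ has density $\omega(1-t^2)^{(d-3)/2}$ with $\omega\ge1/2$, and integrating $t$ times this density over $[c,1]$ gives the lower bound. The upper bound compares the cap with the hemisphere erected on its boundary.

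### 3.2 Cross-entropy filter

Draw $n$ independent examples from each of two distributions $\mathcal X_0,\mathcal X_1$ on $\mathbb S^{d-1}$. Let $C_{\ell i}$ count the examples of class $\ell$ that activate bit $i$. The filter predicts the class with the larger score

$$S_\ell(x)=\sum_{i=1}^m\Big[h_i(x)\log\frac{C_{\ell i}+1}{n+2}+(1-h_i(x))\log\frac{n+1-C_{\ell i}}{n+2}\Big],$$

and ties go to a fixed class. The *error* is the larger of the two class-conditional misclassification probabilities, taken over the rows, the examples and the test point.

## 4 Theoretical results

**Definition 4.1.** Two distributions have *margin* $\eta$ if independent samples from them are almost surely at distance at least $\eta$. Equivalently, their inner product is at most $s=1-\eta^2/2$.

We assume $0<\eta\le\sqrt2$, since a larger margin implies margin $\sqrt2$.

**Definition 4.2.** Let $\delta_0=e^{-129}$, a constant that we do not optimise. Parameters $(m,n,c)$ are *reliable* for a family of pairs of distributions if the error is below $\delta_0$ on every pair in it.

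We begin with a standard counting argument, which sets the scale.

**Claim 4.3.** *Suppose that $\mathbb S^{d-1}$ contains $2M$ points at pairwise distance at least $\eta$. Parameters that are reliable for all pairs with margin $\eta$ and $M$ support points per class satisfy $n>M/4$ and $m+1>M/100$. One can take $M=\lfloor\eta^{-\nu}\rfloor$.*

*Proof.* Match the points in couples, and split each couple between the classes by a fair coin. Make each class uniform. If $n\le M/4$, the couple of the test point is unseen with probability at least $1/2$, so the average error is at least $1/4$.

Now let $m+1\le M/100$ and fix the rows. The filter is an affine threshold function of $m$ bits. By Sauer's lemma it can label the first members of the couples in at most $(100e)^{M/100}$ ways. Each labelling makes fewer than $M/4$ mistakes with probability at most $e^{-M/8}$. With probability at least $1/2$ none does, so the average error is at least $1/16$.

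Finally, the balls of radius $\eta$ around a maximal $\eta$-separated set cover the sphere, and by (1) each covers a fraction at most $\eta^\nu/2$. □

### 4.1 From overlap to classification

Let $p_\ell(v)=\Pr_{X\sim\mathcal X_\ell}[\langle v,X\rangle\ge c]$ be the *cap mass* of class $\ell$. We abbreviate $p_\ell(V)$ to $p_\ell$, so that $\mathbb Ep_\ell=a$. Define the *overlap*

$$\beta=a^{-1}\,\mathbb E\sqrt{p_0p_1}.$$

We will repeatedly use the elementary bound

$$\mathbb E\frac1{C+1}\le\frac1{(n+1)p}\qquad\text{for }C\sim\mathrm{Bin}(n,p).\tag{2}$$

**Lemma 4.4.** *Let $0<\gamma\le1/16$. Let $\Gamma=1/a$, or let $\Gamma=N$ if each class has at most $N$ support points. For either hash, the error is at most $9\gamma$ provided that*

$$\beta\le\gamma^2,\qquad m\ge50\,a^{-1}\log(1/\gamma),\qquad n\ge\Gamma/\gamma^4.$$

*Proof.* By symmetry, take a test point $X\sim\mathcal X_1$. Put $k=ma$, $h_i=h_i(X)$, $K=\sum_ih_i$ and $y_i=(C_{1i}+h_i)/(n+1)$. Then $S_1(X)-S_0(X)\ge A-B$, where

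$$A=\sum_{i:h_i=1}\log\frac{C_{1i}+1}{C_{0i}+1},\qquad B=\sum_{i:h_i=0}\log\frac1{1-y_i}.$$

Given the examples and $X$, the pairs $(h_i,y_i)$ are independent, and both entries lie in $[0,1]$ and have mean $a$. By Chernoff's bounds, $K>0.8k$ and $\sum_iy_i\le1.25k$, except with probability $2e^{-k/50}\le2\gamma$.

To bound $B$, put $\Lambda=\log(1/\gamma)/(1-\gamma)$. By convexity, a row with $y_i\le1-\gamma$ contributes at most $\Lambda y_i$. For the other rows, exchangeability of the $n+1$ points of class 1 gives $\Pr[h_i=0\mid y_i]=1-y_i$. Their expected total contribution is therefore at most

$$m\,\gamma\log(1/\gamma)\Pr[y_1>1-\gamma]\le\gamma k\Lambda.$$

That contribution exceeds $k\Lambda/4$ with probability at most $4\gamma$. Outside these events,

$$B\le1.5k\Lambda\le1.6k\log(1/\gamma)<2K\log(1/\gamma).$$

To bound $A$, let $R=\sum_ih_i\sqrt{(C_{0i}+1)/(C_{1i}+1)}$. By Cauchy–Schwarz, $\mathbb E\sqrt{p_1}\le\sqrt{a\Pr[p_1>0]}\le a\sqrt\Gamma$. Given $V_i$, the variables $h_i,C_{0i},C_{1i}$ are independent, so (2) and Jensen's inequality give

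$$\mathbb ER\le m\,\mathbb E\sqrt{p_1(p_0+1/n)}\le k\big(\beta+\sqrt{\Gamma/n}\big)\le2\gamma^2k.$$

Hence $R\le0.8\gamma k$, except with probability $2.5\gamma$. Jensen's inequality then yields

$$A\ge-2K\log(R/K)\ge2K\log(1/\gamma)>B.$$

The exceptional probabilities sum to less than $9\gamma$. □

It remains to bound the overlap. For $X_\ell\sim\mathcal X_\ell$ and $y\in\mathbb R^d$, let

$$P_\ell(y)=\mathbb Ee^{\langle y,X_\ell\rangle},\qquad G=\sqrt{P_0P_1}.$$

Markov's inequality gives

$$p_\ell(v)\le e^{-\kappa c}P_\ell(\kappa v)\qquad\text{for all }\kappa\ge0.\tag{3}$$

The margin translates into a differential inequality for $G$. We write $\Delta$ for the Laplacian.

**Lemma 4.5.** *If the classes have margin $\eta$, then $\|\nabla G\|\le G$, $\Delta G\le G$, and*

$$\Delta G+\|\nabla G\|^2/G\le(1+s)G.$$

*Proof.* The vector $u_\ell=\nabla\log P_\ell(y)$ is the mean of $\mathcal X_\ell$ reweighted by $e^{\langle y,x\rangle}$. Reweighting preserves the margin, so $\|u_\ell\|\le1$ and $\langle u_0,u_1\rangle\le s$. Since $\|X_\ell\|=1$, we have $\Delta\log P_\ell=1-\|u_\ell\|^2$. Consequently

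$$\frac{\nabla G}G=\frac{u_0+u_1}2,\qquad\frac{\Delta G}G=1-\frac{\|u_0-u_1\|^2}4,$$

and $\Delta G/G+\|\nabla G\|^2/G^2=1+\langle u_0,u_1\rangle$. □

### 4.2 Arbitrary distributions with a margin

The overlap becomes small as soon as $c^2$ slightly exceeds $s$.

**Lemma 4.6.** *Let the classes have margin $\eta$, and use CapHash\* with $1-c^2=(1-s)e^{-\xi}$, where $\xi>0$. Then $\beta\le4d\,e^{-\nu\xi^2/16}$.*

*Proof.* Let $g(\kappa)=\mathbb EG(\kappa V)$ and $\psi=g'/g$, so that $g(0)=1$ and $|\psi|\le1$. The polar form of the Laplacian and Cauchy–Schwarz give

$$g''+\frac\nu\kappa g'=\mathbb E\,\Delta G(\kappa V),\qquad\frac{(g')^2}g\le\mathbb E\frac{\|\nabla G\|^2}G(\kappa V).$$

The two bounds on $\Delta G$ in lemma 4.5 thus imply

$$\psi'+\psi^2+\nu\psi/\kappa\le1-(\psi^2-s)_+.$$

Define the increasing function $t=t(\kappa)\in[0,1)$ by $\kappa=\nu t/(1-t^2)$. It satisfies $t^2+\nu t/\kappa=1$. Subtracting, we find that $\varphi=t-\psi$ obeys

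$$\varphi'+(t+\psi+\nu/\kappa)\varphi\ge(\psi^2-s)_+.\tag{4}$$

So $\kappa^\nu\exp\big(\int_0^\kappa(t+\psi)\big)\varphi$ is nondecreasing. It tends to zero as $\kappa\to0$, and hence $0\le\varphi\le2$.

Insert $(t+\psi)\varphi\le2t\varphi$ and $\psi^2\ge t^2-2t\varphi$ into (4), and multiply by $t$. This gives $t\varphi'+(1+3t^2)\varphi\ge t(t^2-s)$, and therefore

$$(t\varphi)'+4\varphi\ge t(t^2-s).$$

Let $\kappa_0$ and $\kappa_1$ correspond to $t=\sqrt s$ and $t=c$. We integrate between them, using $d\kappa/dt\ge\nu/(1-t^2)^2$ and the substitution $1-t^2=(1-s)e^{-z}$:

$$2+4\int_{\kappa_0}^{\kappa_1}\varphi\,d\kappa\ \ge\ \nu\int_{\sqrt s}^c\frac{t(t^2-s)}{(1-t^2)^2}\,dt=\frac\nu2\int_0^\xi(e^z-1)\,dz\ \ge\ \frac{\nu\xi^2}4.$$

Integration by parts gives $\int_0^{\kappa_1}t\,d\kappa=\kappa_1c+\frac\nu2\log(1-c^2)$. Since $\log g(\kappa_1)=\int_0^{\kappa_1}(t-\varphi)\,d\kappa$, inequality (3) yields

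$$a\beta\le e^{-\kappa_1c}g(\kappa_1)\le(1-c^2)^{\nu/2}e^{1/2-\nu\xi^2/16}.$$

The lemma follows from (1). □

**Theorem 4.7.** *Let $0<\delta\le1/2$, $\gamma=\delta/9$, and*

$$T=2d\Big(\frac{\sqrt2}\eta\Big)^{d-1}\min\Big\{e^{2\sqrt{(d-1)\log(4d/\gamma^2)}},\ 2^{(d-1)/2}\Big\}.$$

*There is a threshold $c$, depending only on $d,\eta,\delta$, such that CapNN with CapHash\* has error at most $\delta$ on every pair of distributions with margin $\eta$, whenever*

$$m\ge50\,T\log(1/\gamma)\qquad\text{and}\qquad n\ge T/\gamma^4.$$

*Proof.* Set $\xi=\min\{4\sqrt{\log(4d/\gamma^2)/\nu},\ \log2\}$ and $1-c^2=(\eta^2/2)e^{-\xi}$. By (1), $1/a\le T$.

If $\xi<\log2$, lemma 4.6 gives $\beta\le\gamma^2$. If $\xi=\log2$, two interior points of a cap are at distance less than $2\sqrt{1-c^2}=\eta$. The boundary of a random cap almost surely carries no mass, so $\beta=0$. In both cases lemma 4.4 applies. □

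Some polynomial dependence of $n$ on $1/\delta$ is unavoidable, even under the density condition of [1]. Give each class a heavy atom and an atom of mass $10\delta$, and assign the two light atoms to the classes at random. If $n\le1/(200\delta)$, both light atoms are unseen with probability at least $0.9$, and any learner has average error above $4\delta$. The logarithmic dependence stated in [1] therefore cannot hold for all small $\delta$.

### 4.3 A dimension-free bound

Fix $0\le r<\eta/\sqrt2$ and put

$$\theta=\eta^2/2-r^2.$$

Let $\mathcal F_{N,d}$ consist of the pairs on $\mathbb S^{d-1}$ with margin $\eta$ in which each support is covered by $N$ closed balls of radius $r$. The centres may lie anywhere in $\mathbb R^d$.

**Lemma 4.8.** *For CapHash, every pair in $\mathcal F_{N,d}$ and every $\lambda\in(0,1)$,*

$$\beta\le3(1+c)\exp\Big(-\lambda\Big[\frac{(\theta-\lambda)c^2}2-\frac{\log N}{1-\lambda}\Big]\Big).$$

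*Proof.* For $u>0$, let $Y\sim\mathcal N(0,uI_d)$, $L_\ell=e^{-u/2}P_\ell(Y)$ and $W=\sqrt{L_0L_1}$. Put $\rho=\sqrt{1-r^2}$, so that $\theta=\rho^2-s$. We first show that

$$\mathbb EW^{1-\lambda}\le N^\lambda e^{-\lambda(1-\lambda)\rho^2u/2}.\tag{5}$$

The unit vectors in a ball of radius $r$ satisfy $\langle x,z\rangle\ge\rho$, where $z$ is the direction of its centre. Let $L$ be defined like $L_\ell$ for a distribution on that set, and put $\zeta=\rho\langle Y,z\rangle$. Then

$$\mathbb E[Le^{-\lambda\zeta}]\le e^{-(\lambda-\lambda^2/2)\rho^2u},\qquad\mathbb Ee^{(1-\lambda)\zeta}=e^{(1-\lambda)^2\rho^2u/2}.$$

Hölder's inequality, with weights $1-\lambda$ and $\lambda$, gives $\mathbb EL^{1-\lambda}\le e^{-\lambda(1-\lambda)\rho^2u/2}$. Each class is a mixture of at most $N$ such distributions, and its weights satisfy $\sum_jw_j^{1-\lambda}\le N^\lambda$. Subadditivity of $x^{1-\lambda}$, followed by Cauchy–Schwarz, proves (5).

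Write $b=\mathbb EW=e^{-F(u)}$ and $H=\mathbb E[(W/b)\log(W/b)]$. The function $G$ and its derivatives grow at most exponentially, so the heat equation and lemma 4.5 give

$$b'\le\frac s2\,b-\frac12\,\mathbb E\frac{\|\nabla W\|^2}W.$$

Gross's logarithmic Sobolev inequality [18] states that $bH\le\frac u2\mathbb E[\|\nabla W\|^2/W]$. Hence $F'\ge H/u-s/2$. Jensen's inequality under the density $W/b$ gives $-\lambda H\le\log\mathbb E(W/b)^{1-\lambda}$. Combining these bounds with (5), we obtain

$$F'+\frac{1-\lambda}{\lambda u}F\ge\frac{\theta-\lambda}2-\frac{\log N}u.$$

Multiply by $u^{1/\lambda-1}$ and integrate from $0$, where $F=0$. The result is

$$F(u)\ge\lambda\Big[\frac{(\theta-\lambda)u}2-\frac{\log N}{1-\lambda}\Big].$$

Finally, (3) with $\kappa=c$ gives $a\beta\le e^{-c^2/2}e^{-F(c^2)}$, and we apply (1). □

**Theorem 4.9.** *Fix $\eta$, $r$ and $0<\delta\le1/2$, and let $N\to\infty$. There are a threshold $c$ and a number*

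$$T=N^{1/\theta+o(1)}=N^{2/(\eta^2-2r^2)+o(1)},$$

*both independent of $d$, such that CapNN with CapHash has error at most $\delta$ on $\mathcal F_{N,d}$ whenever $m,n\ge T$. If $r=0$, the condition on $n$ can be replaced by $n\ge(9/\delta)^4N$.*

*Proof.* Take $\lambda=(\log N)^{-1/2}$ and $c^2/2=\theta^{-1}\log N+(\log N)^{2/3}$. The exponent in lemma 4.8 is $-\theta(\log N)^{1/6}+O(1)$, so $\beta\to0$. By (1), $1/a=N^{1/\theta+o(1)}$. Apply lemma 4.4 with $\gamma=\delta/9$. □

### 4.4 Lower bounds

The next lemma is a partial converse of lemma 4.4. If individual caps cannot tell two distributions apart, the filter can be made to fail at every hash length.

**Lemma 4.10.** *Let $\mathcal Y,\mathcal Y'$ have margin $\eta$, cap masses $p,p'$, and supports orthogonal to a unit vector $z$. Put $w=e^{-100}$ and $\mathcal X_0=\mathcal Y$. Let $\mathcal X_1$ sample from $\mathcal Y'$ with probability $w$ and return $z$ otherwise. This pair has margin $\eta$. For either hash and $n\ge1/w$, its error is at least $\delta_0$ if*

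$$ma<32\qquad\text{or}\qquad\mathbb E|p-p'|\cdot\log(n+1)\le a.$$

*Proof.* The margin holds because $z$ is at distance $\sqrt2$ from the support of $\mathcal Y$. Put $k=ma$.

Suppose that $k<32$. For $x\perp z$, a bit vanishes at both points with probability at least $\max\{1-2a,1/4\}\ge e^{-4a}$. So $z$ and a sample from $\mathcal Y$ receive the same hash, and hence the same label, with probability at least $e^{-128}$. The error is then at least $e^{-129}$.

Suppose now that $k\ge32$ and the second condition holds. Take $X\sim\mathcal Y'$ and write $h_i=h_i(X)$. Let $n'$ count the examples of class 1 other than $z$, and let $K_z$ count the rows active at $z$ but not at $X$. On these rows $C_{1i}\ge n-n'$. Therefore

$$S_0(X)-S_1(X)\ge K_z\log\frac{n+1}{n'+1}-\sum_iU_i,$$

where

$$U_i=h_i\log^+\frac{C_{1i}+1}{C_{0i}+1}+(1-h_i)\log\frac{n+1}{n+1-C_{0i}}.$$

The two logarithms are at most $C_{1i}/(C_{0i}+1)$ and $(n+1)/(n+1-C_{0i})-1$, respectively. If $X$ were drawn from $\mathcal Y$, then (2) would give $\mathbb EU_i\le\mathbb E[p_1+p]=2a$. Both logarithms lie in $[0,\log(n+1)]$, so drawing $X$ from $\mathcal Y'$ adds at most $a$. Hence $\sum_iU_i\le24k$, except with probability $1/8$.

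By Markov's inequality, $(n'+1)/(n+1)\le16w$, except with probability $1/8$. By reflection symmetry, each row counts towards $K_z$ with probability at least $a/2$. So $K_z\ge k/4$, except with probability $e^{-k/16}\le e^{-2}$.

Since $\frac14\log\frac1{16w}>24$, the point $X$ is misclassified with probability above $1/2$. The error is at least $w/2$. □

In both theorems below we may assume $n\ge1/w$, by claim 4.3 applied to orthonormal vectors. The first shows that the exponent of theorem 4.9 is exact.

**Theorem 4.11.** *Fix $\eta$, $r$ and $\varepsilon\in(0,1)$. Let $N$ be large and $d\ge N^{2+2/\theta}$. For CapHash, parameters with $n\le N^{\log N}$ that are reliable for $\mathcal F_{N,d}$ satisfy $m>N^{(1-\varepsilon)/\theta}$.*

*Proof.* Put $\lambda=\varepsilon/2$, $M=N-1$ and $Q=\lceil N^{2/\theta}\rceil$. Choose orthonormal vectors $z,e_0,e_j,e_{jl}$ for $1\le j\le2M$ and $1\le l\le Q$. Let cluster $j$ be uniform on the unit vectors

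$$\sqrt s\,e_0+\sqrt\theta\,e_j+r\,e_{jl},\qquad1\le l\le Q.$$

Let $\mathcal Y$ and $\mathcal Y'$ be the uniform mixtures of the first and last $M$ clusters. Points of different clusters have inner product $s$, so the pair built in lemma 4.10 lies in $\mathcal F_{N,d}$.

Suppose that $m\le N^{(1-2\lambda)/\theta}$. By that lemma we may assume $ma\ge32$, and then $e^{c^2/2}\le m$ by (1). Write $\Lambda(x)=e^{c\langle V,x\rangle-c^2\|x\|^2/2}$. By (3), the cap mass of cluster $j$ satisfies

$$p^{(j)}\le e^{-c^2/2}\,\Lambda(\sqrt s\,e_0)\cdot\Lambda(\sqrt\theta\,e_j)\cdot\frac1Q\sum_l\Lambda(re_{jl}).$$

The three random factors are independent. The first has mean $1$, and the second has $L^{1+\lambda}$ norm $e^{\lambda\theta c^2/2}$. The third has second moment at most $1+e^{c^2}/Q\le2$.

Given $\langle V,e_0\rangle$, the differences $\zeta_j=p^{(j)}-p^{(M+j)}$ are independent, identically distributed and symmetric. Conditionally, therefore,

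$$\mathbb E\Big|\sum_j\zeta_j\Big|\le\mathbb E\Big(\sum_j\zeta_j^2\Big)^{1/2}\le M^{1/(1+\lambda)}\|\zeta_1\|_{1+\lambda}.$$

Removing the conditioning and using (1), we obtain

$$\mathbb E|p-p'|\le3e^{-c^2/2}M^{-\lambda/(1+\lambda)}N^{\lambda(1-2\lambda)}=O\big(\sqrt{\log N}\,N^{-\lambda^2}\big)\,a.$$

Since $\log(n+1)=O(\log^2N)$, lemma 4.10 shows that the parameters are not reliable. □

We return to arbitrary distributions. For small $s$, theorem 4.7 gives $\log m\approx sd/2$. An $\eta$-separated set has only $\exp(O(s^2\log(1/s))d)$ points [12], so claim 4.3 is far from this bound. The next result shows that the upper bound is nearly the right one.

**Theorem 4.12.** *For every $\varepsilon>0$, every sufficiently small $s>0$ and every sufficiently large $d$, the following holds for CapHash\*. Parameters with $n\le e^{d^2}$ that are reliable for all pairs with margin $\eta=\sqrt{2-2s}$ satisfy $m>\exp(s^{1+\varepsilon}d)$.*

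*Proof.* Fix an integer $D>1/\varepsilon$. By Bertrand's postulate there is a prime $f=\Theta_D(s^{-1/D})$ such that $q=f^D$ satisfies $((10D)^D+1)/q\le s$. Put

$$\vartheta_0=\frac1{2^Df},\qquad c_0^2=\frac{\vartheta_0}{4q}=\Theta_D(s^{1+1/D}).$$

It suffices to rule out $m\le e^{\nu c_0^2/2}$. If $c>c_0$, then $ma\le1$ by (1), and lemma 4.10 applies with any three orthonormal vectors. Assume from now on that $c\le c_0$.

*Supports.* Consider the tree of depth $D$ in which the children of each internal node are indexed by $\mathbb F_f^2$. It has $q^2$ leaves. A *type* is a polynomial $\pi$ over $\mathbb F_f$ whose monomials have degrees in $[8D,10D)$, so there are $q^2$ types.

To sample a *support* of type $\pi$, each internal node draws an independent uniform polynomial $\phi$ of degree below $8D$ and selects the children $(y,\pi(y)+\phi(y))$ for $y\in\mathbb F_f$. The support $S$ consists of the $q$ leaves reached from the root through selected children. It has three properties.

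1. Supports of different types share at most $(10D)^D$ leaves. Indeed, at each node the two polynomials agree at fewer than $10D$ points.
2. For a set $I$ of at most $8D$ leaves, $\Pr[I\subseteq S]$ does not depend on the type. This holds because the values of $\phi$ are $8D$-wise independent and uniform.
3. Independent supports $S,S'$ of one type satisfy $\mathbb E(1+\vartheta_0)^{|S\cap S'|}\le2$.

For the last property, the number $O$ of children that both supports select at a node has mean $1$ and is at most $f$. For $0\le x\le1/f$, convexity gives

$$\mathbb E(1+x)^O\le1+\frac{(1+x)^f-1}f\le1+2x.$$

Induction on the depth gives the bound $1+2^D\vartheta_0\le2$.

*Distributions.* Form $B=\lfloor(d-1)/q^2\rfloor$ blocks of $q^2$ coordinates, and let $z$ be an unused basis vector. For a word $J$ of $B$ types, define $\mathcal Y_J$ as follows. In each block, independently draw a support of the prescribed type and fill it with independent uniform signs times $(Bq)^{-1/2}$. All other coordinates are zero. Let $p_J$ and $P_J$ be the cap mass and moment generating function of $\mathcal Y_J$.

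By property 1, words that agree in at most $B/q$ positions give distributions with margin $\eta$. Two independent uniform words violate this condition with probability at most $(e/q)^{B/q}\le e^{-3B/q}$, since $q$ is large.

*A common envelope.* Put $\tau=c\sqrt{d/(1-c^2)}$ and $\alpha^2=\tau^2/(Bq)$. For large $d$, we have $\alpha^2\le4qc^2\le\vartheta_0$. Let $Z\sim\mathcal N(0,I_d)$. The variables $\chi_i=e^{-\alpha^2/2}\cosh(\alpha Z_i)-1$ are independent and centred, with variance $\cosh(\alpha^2)-1\le\alpha^4\le\vartheta_0/f$.

The quantity $e^{-\tau^2/2}P_J(\tau Z)$ is a product over blocks. A block of type $\pi$ contributes the factor

$$L_\pi=\mathbb E_S\prod_{i\in S}(1+\chi_i)=\sum_I\Pr[I\subseteq S]\prod_{i\in I}\chi_i,$$

which has mean $1$. The terms of this expansion are orthogonal, and by property 2 those with $|I|\le8D$ cancel in $L_\pi-L_{\pi'}$. Property 3 says that $\sum_I\vartheta_0^{|I|}\Pr[I\subseteq S]^2\le2$. Hence

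$$\mathbb E(L_\pi-L_{\pi'})^2\le4f^{-8D}=4q^{-8}.$$

Comparing all $q^2$ types with a fixed one gives $\mathbb E\max_\pi L_\pi\le1+2q^{-2}$. Write $Z=RV$, where $R=\|Z\|$ is independent of $V$. Then (3), with $\kappa=\tau R$, yields

$$\mathbb E\max_Jp_J\cdot\mathbb Ee^{\tau cR}\le\mathbb E\max_JP_J(\tau Z)\le e^{\tau^2/2+2B/q^2}.$$

The law $\mathcal N(0,I_d/(1-c^2))$ has relative entropy $\tau^2/2+\frac d2\log(1-c^2)$ with respect to $\mathcal N(0,I_d)$. Changing to this measure and applying Jensen's inequality gives

$$\log\mathbb Ee^{\tau cR}\ge\frac{\tau^2\,\mathbb ER}{\sqrt d}-\frac{\tau^2}2-\frac d2\log(1-c^2)\ge\frac{\tau^2}2-1-\frac d2\log(1-c^2),$$

where we used $\mathbb ER\ge\sqrt{d-1}$ and $\tau^2\le d$. Together with (1), this proves

$$\mathbb E\max_Jp_J\le6d\,a\,e^{2B/q^2}.\tag{6}$$

*Mixing.* Draw two independent lists of $M=\lceil e^{B/q}\rceil$ independent uniform words. Let $\mathcal Y,\mathcal Y'$ be the corresponding uniform mixtures. They have margin $\eta$, except with probability $M^2e^{-3B/q}=o(1)$.

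For a fixed row $v$, the difference $p(v)-p'(v)$ is an average of $M$ independent centred terms bounded by $\max_Jp_J(v)$. Its expected absolute value is thus at most $\max_Jp_J(v)/\sqrt M$. By (6) and Markov's inequality, some choice of the lists has margin $\eta$ and satisfies

$$\mathbb E|p-p'|\le12d\,a\,e^{2B/q^2-B/(2q)}\le12d\,a\,e^{-B/(4q)}.$$

Since $B$ is linear in $d$ and $\log(n+1)\le d^2+1$, lemma 4.10 shows that the parameters are not reliable. □

## 5 Conclusions

A margin alone is enough for CapNN to succeed, and its caps may be widened almost to the Johnson radius. This lowers the base of the hash length in [1] from $4/\eta$ to $\sqrt2/\eta$, and that of the sample size from $2/\eta$ to $\sqrt2/\eta$. The same differential inequality gives the exact exponent for classes with small covers. By a union bound, both guarantees extend to $L$ classes with $n$ examples each after replacing $\delta$ by $\delta/L$.

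The exact base for a fixed margin is still unknown. By claim 4.3, any upper bound on it also bounds the size of spherical codes. The proofs of theorems 4.11 and 4.12 use the fact that add-one smoothing limits the evidence from one bit to $\log(n+1)$. Whether much lighter smoothing permits shorter hashes is also open.
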